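# THE ERROR AND THE REGRET OF RECURSIVE ESTIMATORS WITHOUT IDENTIFIABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

The aim of this paper is to determine the pathwise cumulative regret of adaptive prediction for ARMA$(p,q)$ models in which both orders are overestimated. The model then carries a free common factor of some degree $r\ge1$, the Hessian is singular, and the known regret formula $\sigma^2(p+q)\log N$ does not apply. In Theorems 4.1 and 4.2 we give a representation of the error of the recursive prediction error (RPE) estimator, used without regularization. With a resetting rule that acts finitely often the estimator converges to a single true parameter, and its regret is asymptotic to $\sigma^2(p+q-r)\log N$. In Theorem 5.1 we find the regret of the off-line prediction error estimator. It is strictly larger, by an amount depending only on $r$ and the stability margin. If the margin is $n^{-\alpha}$ with a small $\alpha>0$, it is asymptotic to $2\sigma^2\log N\log\log N$ for $r=1$ and to $\sigma^2\alpha\lfloor r/2\rfloor(\log N)^2$ for $r\ge2$. Thus the off-line estimator is dominated by the recursion that was designed to approximate it. As an application, Rissanen's predictive order estimator is shown in Section 6 to be strongly consistent when the two orders are chosen jointly.

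Keywords: adaptive prediction; stochastic complexity; recursive estimation; over-parametrization; singular models; order estimation.

## 1 Introduction

The objective of this paper is to find out how much prediction accuracy is lost by using a linear stochastic model that is larger than necessary. The loss is measured by the *cumulative regret*, the excess of the accumulated squared prediction errors over those of the optimal predictor. The question is basic for the theory of stochastic complexity, where model orders are selected by comparing accumulated prediction errors, see [14].

For identifiable ARMA$(p,q)$ models the regret is almost surely asymptotic to $\sigma^2(p+q)\log N$, see [4, 17], and [7, 8] for AR models. The off-line estimator and the RPE estimator have the same regret, because they differ by much less than their common error. Gerencsér [5] takes this result as the benchmark for a general representation theory of recursive estimators. As he points out, one of the two orders may be overestimated, but not both. Any search over pairs of orders meets the excluded case. The true parameters then form a continuum, the associated ODE has no isolated equilibrium, and the matrix inverted by the RPE method tends to a singular limit. The usual remedy is to regularize this matrix, see [13].

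The *main finding* of the paper is that the two estimators behave differently in this case. Let $r$ be the degree of the free common factor.

| Estimator | Cumulative regret divided by $\sigma^2$ |
|---|---|
| recursive | $(p+q-r)\log N$ |
| off-line, root radius at most $\rho$ | $(p+q-2r+M_r(\rho))\log N$, where $M_r(\rho)>r$ for $r\geq1$ |
| off-line, radius $1-n^{-\alpha}$, $r=1$ | $2\log N\log\log N$ |
| off-line, radius $1-n^{-\alpha}$, $r\ge2$ | $\alpha\lfloor r/2\rfloor(\log N)^2$ |

The off-line estimator keeps refitting the common factor to the noise, while the recursive estimator lets it settle.

The *main technical step* is to show that it does settle. The information that the recursion assigns to the redundant directions grows like $\log n$, and the correction terms in these directions have conditional means of order $1/n$. Since $\sum 1/(n\log n)=\infty$, one would expect a drift on the time scale $\log\log n$. We show that this drift is a total difference and therefore does not accumulate.

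Several ingredients come from *earlier work*. That the likelihood ratio of an over-parametrized ARMA model tends in law to the maximum of a Gaussian field is due to Hannan [6], Veres [16], and Dacunha-Castelle and Gassiat [2]. Hannan also found the $\log\log$ growth for one redundant root. For independent data, Watanabe [18] expresses the mean prediction loss of maximum likelihood in singular models by such a maximum. Our use of a quadratic form follows Lai and Wei [9]. Assuming convergence of the recursion as a hypothesis follows Solo [15], and monitoring it by an auxiliary estimator is in the spirit of Lai and Ying [10]. Logarithmic growth of information in an asymptotically unidentifiable direction was recently established by Liu [12] for the least squares self-tuning regulator, where the regression is linear and the true parameter is unique. We know of no earlier pathwise regret law for doubly over-parametrized ARMA models, for either estimator.

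## 2 Over-parametrized ARMA models. Basic notions and conditions

The backward shift is denoted by $z$. A polynomial is stable if it has no zeros in $|z|\le1$. The set of real polynomials $\prod_{i=1}^k(1-\lambda_iz)$ with all $|\lambda_i|\le\rho$ is denoted by $\mathcal P_k(\rho)$, and the $\lambda_i$ are called its roots. For $F=\sum f_kz^k$ we put $\|F\|^2=\sum f_k^2$. We write $l_n=\log n$ and $\Delta x_n=x_n-x_{n-1}$. Positive constants are denoted by $c,c'$.

Let $B^*y=C^*e$, with $y_n=e_n=0$ for $n\le0$.

**Condition 2.1** *The polynomials $B^*,C^*$ are stable and relatively prime, of exact degrees $p^*,q^*$, and $B^*(0)=C^*(0)=1$.*

**Condition 2.2** *The variables $e_n$, $n\ge1$, are i.i.d. with mean zero and variance $\sigma^2>0$, and $\mathrm E\exp(ce_1^2)<\infty$ for some $c>0$.*

We put $\mathcal F_n=\sigma(e_1,\dots,e_n)$. In all proofs we rescale so that $\sigma=1$.

A model is a pair $B,C$ of degrees at most $p,q$, with constant terms 1 and remaining coefficients $\theta\in\mathbb R^{p+q}$. Its prediction error is

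$$\overline\varepsilon(\theta)=\frac BC\,y=e+F_\theta e,\qquad F_\theta=\frac{U}{CB^*},\qquad U=BC^*-CB^*. \tag{2.1}$$

Except in Section 6 we assume $p\ge p^*$, $q\ge q^*$ and $p+q\ge1$, and we set

$$r=\min(p-p^*,\,q-q^*),\qquad d=p+q-r=\max(p+q^*,\,q+p^*).$$

The *true parameters* are those with $U=0$. They are the pairs $(LB^*,LC^*)$ with $L(0)=1$ and $\deg L\le r$. The one with $L=1$ is denoted by $\theta^*$.

*Coordinates.* Let $u\in\mathbb R^d$ be the coefficient vector of $U=u_1z+\dots+u_dz^d$. The kernel $\mathcal N$ of the linear map $\theta-\theta^*\mapsto u$ has the basis $(z^iB^*,z^iC^*)$, $1\le i\le r$. Let $v\in\mathbb R^r$ be the coordinates in this basis of the orthogonal projection of $\theta-\theta^*$ on $\mathcal N$. Then $(u,v)$ is an affine coordinate system, in which the Euclidean metric is block-diagonal. For $r=0$ all objects referring to $v$ are absent.

For $\dot U=\sum\dot u_iz^i$ and $\dot L=\sum\dot v_iz^i$ define the matrices $G$ and $J$ by

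$$\dot u^TG(\theta)\dot u=\|\dot U/(CB^*)\|^2,\qquad \dot v^TJ(\theta)\dot v=\|\dot LC^*F_\theta/C\|^2 .$$

The norm of a product of polynomials of bounded degree is comparable to the product of their norms. Hence, uniformly for $C$ in a compact set of stable polynomials,

$$G(\theta)\asymp I,\qquad \|F_\theta\|^2\asymp|u|^2,\qquad J(\theta)\asymp|u|^2I. \tag{2.2}$$

*The off-line estimator.* Let $D(\rho)=\mathcal P_p(1)\times\mathcal P_q(\rho)$. The estimator $\widehat\theta_n$ is a measurable minimizer of $V_n(\theta)=\sum_{t\le n}\overline\varepsilon_t^2(\theta)$ over $D(\rho_n)$. By a *fixed radius* we mean $\rho_n=\rho\in(0,1)$, where $\rho$ exceeds the moduli of the roots of $C^*$.

## 3 The recursive estimation scheme

**Algorithm RPE.** A *run* starts at a time $s$ with $\mathcal F_s$-measurable values of $\theta_s$, of $S_s>0$ and of the filter states. For $n>s$, with $B_n,C_n$ the polynomials of $\theta_n$,

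$$(C_{n-1}\varepsilon)_n=(B_{n-1}y)_n,\qquad (C_{n-1}\psi)_n=(y_{n-1},\dots,y_{n-p},-\varepsilon_{n-1},\dots,-\varepsilon_{n-q})^T, \tag{3.1}$$

$$S_n=S_{n-1}+\psi_n\psi_n^T,\qquad \theta_n=\theta_{n-1}-S_n^{-1}\psi_n\varepsilon_n. \tag{3.2}$$

This is the Gauss–Newton recursion of [13], with $S_n/n$ as the estimate of the Hessian. No lower bound is imposed on $S_n/n$.

**Algorithm RPE-R.** Take a fixed radius $\rho$. To *reset* at time $s$, put $\theta_s=\widehat\theta_s$ and $S_s=sI$, and compute the filter states from (3.1) as if $\theta_n=\theta_s$ for all $n<s$. Begin with a reset at time 2. After a reset at time $s$, reset again at the first $n>s$ for which

$$C_n\notin\mathcal P_q\Big(\frac{1+\rho}2\Big)\quad\text{or}\quad|\theta_n-\theta_k|_\infty>l_k^{-1/4}\ \text{ for some } s\le k<n. \tag{3.3}$$

The second test confines $\theta_n$ to a box that can be updated recursively.

The recursion is invariant under affine changes of coordinates. We write it in the coordinates $(u,v)$, with $\psi=(\psi^u,\psi^v)$ and the corresponding blocks of $S$. Put $w_n=\varepsilon_n-e_n$, $x=e/B^*$ and $X_n=(x_{n-1},\dots,x_{n-d})^T$. Since $y=C^*x$ and $e=B^*x$, (3.1) becomes

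$$\begin{aligned}(C_{n-1}w)_n&=X_n^Tu_{n-1},\\ (C_{n-1}\psi^u)_n&=X_n+O\big(\max_{1\le i\le q}|w_{n-i}|\big),\\ (C_{n-1}\psi^v)_n&=-\big((C^*w)_{n-i}\big)_{1\le i\le r}.\end{aligned} \tag{3.4}$$

Define $\delta_n=w_n-(\psi_n^u)^Tu_{n-1}$ and $e_n'=e_n+\delta_n$. The quantities $w_n,\psi_n,\delta_n,S_n$ are $\mathcal F_{n-1}$-measurable. We also set

$$m_n=S_n^{vu}u_n,\qquad \widetilde S_n=S^{uu}_n-S^{uv}_n(S^{vv}_n)^{-1}S^{vu}_n,\qquad Q_n=u_n^T\widetilde S_nu_n,$$

$$h_n=\psi_n^TS_{n-1}^{-1}\psi_n,\qquad h_n^v=(\psi^v_n)^T(S^{vv}_{n-1})^{-1}\psi^v_n,\qquad \zeta_n=(\psi_n^v)^T(S^{vv}_{n-1})^{-1}m_{n-1}.$$

**Lemma 3.1** *Along a run we have*

$$\Delta(S^{uu}u)_n+S_n^{uv}\Delta v_n=-\psi_n^ue_n', \tag{3.5}$$

$$\Delta m_n+S_n^{vv}\Delta v_n=-\psi_n^ve_n', \tag{3.6}$$

$$\Delta Q_n=\frac{(e_n'+\zeta_n)^2}{1+h_n^v}-\frac{\varepsilon_n^2}{1+h_n},\qquad \Delta\log\det\widetilde S_n=\log\frac{1+h_n}{1+h_n^v}. \tag{3.7}$$

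**Proof:** We use the least squares identity: if $S_n\xi_+=S_{n-1}\xi-\psi_na$ for a number $a$, then

$$\xi_+^TS_n\xi_+=\xi^TS_{n-1}\xi+a^2-\frac{(a+\psi_n^T\xi)^2}{1+h_n}. \tag{3.8}$$

Take $\xi=(u_{n-1},0)$, $\xi_+=(u_n,\Delta v_n)$ and $a=e_n'$. Then $a+\psi_n^T\xi=\varepsilon_n$, so the hypothesis of (3.8) is just (3.2). Its two block rows are (3.5) and (3.6).

Completing the square gives

$$\xi^TS_{n-1}\xi=Q_{n-1}+m_{n-1}^T(S^{vv}_{n-1})^{-1}m_{n-1},\qquad \xi_+^TS_n\xi_+=Q_n+\mu^T(S^{vv}_n)^{-1}\mu,$$

where $\mu=m_{n-1}-\psi^v_ne_n'$. Apply (3.8) to the $v$-block alone, with $(S^{vv}_{n-1})^{-1}m_{n-1}$ in place of $\xi$, and subtract. This gives the first formula in (3.7). The second follows from $\det S=\det\widetilde S\,\det S^{vv}$. ∎

*Discussion of (3.6).* This is the cancellation announced in the Introduction. Apart from the small term $\delta_n$, the increment $S_n^{vv}\Delta v_n$ is the sum of a martingale difference and a total difference.

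Call a time $n$ *$\gamma$-regular* if $|\theta_n|\le1/\gamma$, $C_n\in\mathcal P_q(1-\gamma)$, and

$$|u_n|\le n^{-0.49},\qquad|\Delta u_n|\le n^{-0.99},\qquad|\Delta v_n|\le n^{-0.49}.$$

**Lemma 3.2** *Let $\tau$ be large and let the noise bounds (7.2) of the Appendix hold for $n\ge\tau/2$. Assume that all $n\in[\tau/2,T)$ are $\gamma$-regular, and that $|\varepsilon_n|+|\psi_n|\le\tau$ on $[\tau/2,\tau]$. Then for $\tau<n\le T$*

$$|\varepsilon_n|+|\psi^u_n|=O(l_n),\qquad|w_n|+|\psi_n^v|=O\big(l_n(|u_{n-1}|+n^{-0.99})\big),\qquad\delta_n=O(n^{-0.97}). \tag{3.9}$$

*For sums over $a<n\le b$, where $\tau\le a<b\le\min(2a,T)$,*

$$\begin{aligned}\sum\psi^u_n(\psi_n^u)^T&=\sum G(\theta_{n-1})+O(a^{0.9}),\\ \sum w_n^2&=\sum\|F_{\theta_{n-1}}\|^2+O(a^{-0.1}),\\ \sum\psi^v_n(\psi_n^v)^T&=\sum J(\theta_{n-1})+O(a^{-0.1}).\end{aligned} \tag{3.10}$$

*The constants depend only on $\gamma$, the orders and the true system.*

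**Proof:** The polynomials $C_n$ vary slowly in a compact stable set. Hence the filters in (3.4) have a common impulse response $g(n,k)=O(\lambda^{n-k})$ with $\lambda<1$, see [3]. The states at time $\tau/2$ have an exponentially small effect. This gives the first two bounds in (3.9), and also

$$\delta_n=\sum_kg(n,k)X_k^T(u_{k-1}-u_{n-1})+O(l_nn^{-0.98}),$$

which gives the third.

Cut $(a,b]$ into pieces of length $\lfloor a^{1/4}\rfloor$, the last possibly shorter. On a piece, $\theta$ varies by $O(a^{-0.24})$ and $u$ by $O(a^{-0.74})$. Freeze $\theta$ there. Then $\psi^u=X/C+O(a^{-0.23})$, while $w$ and the $i$-th component of $\psi^v$ are within $O(a^{-0.72})$ of $F_\theta e$ and $-z^iC^*F_\theta e/C$. These errors contribute less than the remainders in (3.10).

By (7.2), sums of products of the frozen processes over a piece differ from their stationary means by $O(a^{1/8}l_a^3)$. For $w$ and $\psi^v$ there is an additional factor $|u|^2=O(a^{-0.98})$. Summation over the $O(a^{3/4})$ pieces proves (3.10). ∎

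## 4 Representation of the estimation error

Our first result holds for any initialization. It therefore also covers any non-anticipating safeguard that intervenes only finitely often.

**Theorem 4.1** *Assume Conditions 2.1 and 2.2, and consider a run of Algorithm RPE. Almost surely on the event that $\theta_n$ converges to a point $\theta_\infty$ with stable $C_\infty$, the following statements hold, with $G_\infty=G(\theta_\infty)$.*

*(i) The limit is a true parameter and $\theta_N-\theta_\infty=O(l_N^{-2/5})$. We have $S_N^{uu}/N\to G_\infty$, and all eigenvalues of $S_N^{vv}$ are of exact order $\log N$.*

*(ii) We have $N|u_N|^2=O(l_N^{1/10})$ and*

$$u_N=-G_\infty^{-1}\frac1N\sum_{n\le N}\psi_n^ue_n+O\big(N^{-1/2}l_N^{-1/3}\big). \tag{4.1}$$

*(iii) With a finite random variable $c_\infty$,*

$$\sum_{n\le N}(\varepsilon_n^2-e_n^2)=\sigma^2(p+q-r)\log N-Nu_N^TG_\infty u_N+c_\infty+o(1). \tag{4.2}$$

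The second result removes the hypothesis of convergence.

**Theorem 4.2** *Under Conditions 2.1 and 2.2, Algorithm RPE-R almost surely makes finitely many resets, and its last run converges and satisfies (i)–(iii). In particular*

$$\lim_{N\to\infty}\frac1{\log N}\sum_{n\le N}(\varepsilon_n^2-e_n^2)=\sigma^2(p+q-r)\quad\text{a.s.} \tag{4.3}$$

*The probability that a run started by a reset at time $s$ is never interrupted tends to 1 as $s\to\infty$.*

*Discussion of the result.* The coefficient $p+q-r$ is the rank of the Hessian at a true parameter. For $r=0$ we recover the constant of [4, 5], with a remainder determined up to $o(1)$. The only prior knowledge used by Algorithm RPE-R is the radius $\rho$, which the off-line estimator needs as well.

Both theorems rest on a trapping lemma. Call a time $\tau$ *$\gamma$-good* if all $n\in[\tau/2,\tau]$ are $\gamma$-regular with $|\varepsilon_n|+|\psi_n|\le\tau$, and

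$$\gamma\tau I\le S^{uu}_\tau\le\frac\tau\gamma I,\qquad S_\tau^{vv}\ge\gamma l_\tau I,\qquad|S_\tau^{uv}|\le\tau^{1/2}l_\tau^{1/40},\qquad|u_\tau|\le\tau^{-1/2}l_\tau^{1/40}. \tag{4.4}$$

**Lemma 4.1** *For every $\gamma>0$ there is a sequence $\pi_N\to0$ with the following property. Let $\tau\ge N$ be a stopping time of a run. Outside an event of probability at most $\pi_N$, if $\tau$ is finite and $\gamma$-good, then (i)–(iii) hold and*

$$\sup_{n\ge k}|\theta_n-\theta_k|\le l_k^{-1/4}\qquad\text{for all }k\ge\tau. \tag{4.5}$$

**Proof:** Take $N$ large and discard the event that (7.2) fails for some $n\ge N/2$. Let $c_0\in(0,\gamma)$ be a constant to be fixed below. Let $T$ be the first $n>\tau$ at which one of the following fails:

$$n\text{ is }(\gamma/2)\text{-regular},\qquad|u_n|\le n^{-1/2}l_n^{1/20},\qquad S_n^{vv}\ge c_0l_nI. \tag{4.6}$$

We show that (4.6) would still hold at a finite $T$. All constants below are uniform in $\tau$. A *block* is a set $(2^j\tau,2^{j+1}\tau]\cap(\tau,T]$. On the $j$-th block $l=l_n\asymp l_\tau+j$.

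*Preliminary bounds.* By Lemma 3.2 and (2.2), the sums over a block satisfy

$$\sum|\psi^u_n|^2=O(n),\qquad\sum(w_n^2+|\psi_n^v|^2)=O(l^{1/10}). \tag{4.7}$$

Hence the total variation of $S^{uv}$ over a block is $O(n^{1/2}l^{1/20})$. For $\tau\le n\le T$ we obtain

$$S_n^{uu}\asymp nI,\qquad S_n^{uv}=O(n^{1/2}l^{1/20}),\qquad S_n\ge\tfrac12\,\mathrm{diag}(S_n^{uu},S_n^{vv}).$$

By (3.2) and (3.9) it follows that $h_n+h_n^v=O(l^4/n)$, $\Delta u_n=O(l^3/n)$ and $\Delta v_n=O(l^3n^{-1/2})$. Thus the bound on $u_n$ in (4.6) holds at $T$ up to a factor 2. Consequently, for $n\le T$,

$$m_n=O(l^{1/10}),\qquad Q_n=O(l^{1/10}),\qquad\zeta_n=O(l^{-9/10}|\psi_n^v|). \tag{4.8}$$

*Martingale bounds.* We apply (7.1), conditionally on $\mathcal F_\tau$, with $t=\sqrt\varrho\,l^{1/50}$. Here $\varrho$ is the bound on the sum of squared coefficients supplied by (4.6)–(4.8). This gives the following bounds on all partial sums:

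- $\sum\psi^u_ne_n=O(n^{1/2}l^{1/50})$ within a block;
- $\sum(S_n^{vv})^{-1}\psi_n^ve_n=O(l^{-4/5})$ within a block;
- the same sum is $O(l_k^{-2/5})$ from the beginning $k$ of a block up to any later time $\le T$, since then $\varrho=O(l_k^{-9/10})$;
- $\sum_{\tau<k\le n}(\zeta_k-w_k+\delta_k)e_k=O(l_n^{3/5})$, since $\varrho=O(l_n^{11/10})$.

The exceptional probability is $O\big(\sum_j\exp(-c(l_N+j)^{1/25})\big)$, which tends to 0. By Kolmogorov's inequality we may also assume that the partial sums of $(h_n-h_n^v)(e_n^2-1)$ over $(\tau,T]$ are bounded by 1.

*The redundant coordinates.* By (3.6),

$$\Delta v_n=-(S_n^{vv})^{-1}\big(\psi^v_ne_n+\psi_n^v\delta_n+\Delta m_n\big).$$

Sum this from a time $k$ on. The middle term contributes $O(k^{-2/5})$. In the last term we sum by parts. The boundary terms are $O(l_k^{-9/10})$. Since $\Delta(S^{vv}_n)^{-1}=O(|\psi_n^v|^2l^{-2})$, the remaining sum is $O(l^{-9/5})$ on each block, hence $O(l_k^{-4/5})$ in total. Therefore the oscillation of $v$ on a block is $O(l^{-4/5})$, and

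$$\sup_{k\le n\le T}|\theta_n-\theta_k|=O(l_k^{-2/5}). \tag{4.9}$$

Together with the preliminary bounds, this shows that $T$ is $(\gamma/2)$-regular.

*The identifiable coordinates.* Summation by parts shows that the sum of $S^{uv}_n\Delta v_n$ over any initial part of a block is $O(n^{1/2}l^{1/20}l^{-4/5})$. Summing (3.5), we get

$$S_n^{uu}u_n=S_\tau^{uu}u_\tau-\sum_{\tau<k\le n}\psi_k^ue_k+O(n^{1/2}l_n^{-3/4}). \tag{4.10}$$

Hence $u_n=O(n^{-1/2}l_n^{1/40})$, and the second inequality of (4.6) holds at $T$.

*Growth of $S^{vv}$.* Expanding (3.7) gives

$$\Delta Q_n=(h_n-h_n^v)e_n^2+\zeta_n^2-w_n^2+2(\zeta_n-w_n+\delta_n)e_n+O(n^{-1.4}). \tag{4.11}$$

Since $\widetilde S_n\asymp nI$, the second formula of (3.7) shows that $\sum_{\tau<k\le n}(h_k-h_k^v)=d\log(n/\tau)+O(1)$. Thus

$$\sum_{\tau<k\le n}w_k^2\ge d\log(n/\tau)-O(l_n^{3/5}).$$

By (3.10) and (2.2) there is a constant $c_1>0$, independent of $c_0$, such that

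$$S_n^{vv}\ge\big(\gamma l_\tau+c_1\log(n/\tau)-O(l_n^{3/5})\big)I.$$

With $c_0=\frac12\min(\gamma,c_1)$ the last inequality of (4.6) holds at $T$. Hence $T=\infty$.

*Conclusion of the proof.* Now (4.9) gives (4.5), and convergence to a true parameter at the stated rate. By (3.10), both $S_n^{uu}/n$ and $\widetilde S_n/n$ equal $G_\infty+O(l_n^{-2/5})$. Then (4.10) gives (4.1).

Since $\varepsilon_n^2-e_n^2=w_n^2+2w_ne_n$, formula (4.11) can be written as

$$\varepsilon_n^2-e_n^2=-\Delta Q_n+(h_n-h_n^v)e_n^2+\zeta_n^2+2(\zeta_n+\delta_n)e_n+O(n^{-1.4}).$$

The sum of $\zeta_n^2$ over a block is $O(l^{-17/10})$, so $\sum(\zeta_n^2+\delta_n^2+h_n^2)<\infty$. The two martingale series therefore converge almost surely. It follows that the regret at time $n$ is $\log\det\widetilde S_n-Q_n$ plus a convergent sequence. This is (4.2).

Finally, $\sum w_ne_n=o(\sum w_n^2)$, so $\sum_{k\le n}w_k^2\sim d\log n$. By (3.10) we get $S_n^{vv}\asymp l_nI$. ∎

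**Proof of Theorem 4.1:** We show that, on the event of convergence, there are almost surely infinitely many $\gamma$-good times for some rational $\gamma>0$. The theorem then follows by applying Lemma 4.1 to the first $\gamma$-good time after $N$ and letting $N\to\infty$. Constants may now depend on the sample path.

*The limit is a true parameter.* The filters (3.1) are eventually exponentially stable. Hence $|\varepsilon_n|+|\psi_n|=O(l_n)$. Moreover, $\varepsilon_n$ and $\psi_n$ differ from their values frozen at $\theta_\infty$ by $o(1)(1+\sum_k\lambda^k|e_{n-k}|)$, with $\lambda<1$. By (7.2), $S_n/n$ converges, and $n^{-1}\sum_{k\le n}\psi_k\varepsilon_k$ tends to the gradient of $\frac12\|F_\theta\|^2$ at $\theta_\infty$. On the other hand,

$$-\sum_{k\le n}\psi_k\varepsilon_k=S_n(\theta_n-\theta_\infty)-\sum_{k\le n}\psi_k\psi_k^T(\theta_{k-1}-\theta_\infty)+O(1)=o(n).$$

So $\theta_\infty$ is a stationary point. Its polynomial $B$ solves Yule–Walker equations and is therefore stable. The theorem of Åström and Söderström [1] states that, for $p\ge p^*$ and $q\ge q^*$, every stationary point with stable polynomials satisfies $BC^*=CB^*$. Thus $u_n\to0$ and $S^{uu}_n/n\to G_\infty$.

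*A rough bound.* Fix a small $\nu>0$. Choose $\theta^0$ close to $\theta_\infty$ from a fixed countable dense set of true parameters. Put

$$\delta_n^0=w_n-\psi_n^T(\theta_{n-1}-\theta^0),\qquad Q_n^0=(\theta_n-\theta^0)^TS_n(\theta_n-\theta^0),\qquad \bar h_n=\psi_n^TS_n^{-1}\psi_n\le1 .$$

Let $c_{n-1,i}$ be the coefficients of $C_{n-1}$. From (3.1) and $B^0y=C^0e$ we get

$$(C_{n-1}\delta^0)_n=\big((C_{n-1}-C^0)w\big)_n+\sum_{i=1}^qc_{n-1,i}\,\psi_{n-i}^T(\theta_{n-1}-\theta_{n-1-i}).$$

For $k\le j$ we have $|\psi_k^T\Delta\theta_j|\le(\bar h_k\bar h_j)^{1/2}|\varepsilon_j|$. So if $\theta^0$ is close enough to $\theta_\infty$, then eventually $|v_n-v^0|^2\le\nu$, and

$$\sum_{k\le n}(\delta_k^0)^2\le\nu\sum_{k\le n}w_k^2+O\Big(1+\sum_{k\le n}\bar h_k^2l_k^2\Big). \tag{4.12}$$

Identity (3.8), with $\xi=\theta_{n-1}-\theta^0$ and $a=e_n+\delta_n^0$, gives

$$Q_n^0+\sum_{k\le n}w_k^2=\sum_{k\le n}(\delta^0_k)^2+\sum_{k\le n}\bar h_k\varepsilon_k^2+2\sum_{k\le n}(\delta_k^0-w_k)e_k+O(1). \tag{4.13}$$

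Almost surely, for all the countably many $\theta^0$, the martingale term is $o\big(\sum(\delta^0_k-w_k)^2\big)+O(1)$. Also $\sum_{k\le n}\bar h_k\le\log\det S_n+O(1)=O(l_n)$. Hence $Q_n^0+\sum_{k\le n} w_k^2=O(l_n^3)$.

By (3.4) we then have $S_n^{vv}=O(l_n^3)$. For any vector $\xi=(\xi^u,\xi^v)$ we have $|\xi^v|^2=O(\xi^TS_n\xi)$, because $S_n\ge S_s$. Therefore

$$(\xi^u)^TS^{uu}_n\xi^u\le2\xi^TS_n\xi+2(\xi^v)^TS^{vv}_n\xi^v=O(l_n^3)\,\xi^TS_n\xi .$$

Thus $S_n\ge c\,l_n^{-3}\,\mathrm{diag}(nI,I)$. Up to powers of $l_n$ we now obtain, in turn, that $u_n,w_n,\psi_n^v$ are $O(n^{-1/2})$, that $\bar h_n$ and $\Delta u_n$ are $O(n^{-1})$, and that $\Delta v_n=O(n^{-1/2})$. So all large $n$ are $\gamma$-regular for some $\gamma$, and Lemma 3.2 applies.

*Good times.* We now have $\sum\bar h_k^2l_k^2<\infty$ and

$$\sum_{k\le n}\bar h_k\varepsilon_k^2=\log\det S_n+O(1)=(d+o(1))l_n .$$

Thus (4.12) and (4.13) give

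$$Q_n^0+(1-\nu_n)\sum_{k\le n}w_k^2=(d+o(1))l_n,\qquad|\nu_n|\le2\nu. \tag{4.14}$$

In particular, for large $n$, both $\sum_{k\le n}|u_k|^2$ and $|S_n^{vv}|$ are at most $c'l_n$, with $c'$ independent of $\nu$.

Let $\beta_j^2=1+\sum_{2^j\le k\le2^{j+1}}|u_k|^2$. The numbers $\beta_j^2$ have bounded arithmetic means. Hence $\sum_{i\le j}2^{(i-j)/2}\beta_i$ is bounded along a subsequence of $j$. For such $j$ choose $\tau\in(2^j,2^{j+1}]$ minimizing $|u_\tau|$. Then $\tau|u_\tau|^2=O(1)$, and by (3.10) and the Cauchy–Schwarz inequality $S^{uv}_\tau=O(\tau^{1/2})$.

It follows that $Q^0_\tau\le O(1)+2c'\nu l_\tau$. For small $\nu$, (4.14) then yields $\sum_{k\le\tau}w_k^2\ge l_\tau/2$, and so $S^{vv}_\tau\ge c\,l_\tau I$. All large $\tau$ chosen in this way are $\gamma$-good for a small enough $\gamma$. ∎

**Proof of Theorem 4.2:** At a reset we have $S^{uv}_s=0$, and both diagonal blocks are of order $s$. By Lemma 7.2 and (7.2), there is a non-random $\gamma$ such that almost surely every sufficiently late reset time is $\gamma$-good for the run that it starts. For large $s$, (4.5) prevents both events in (3.3). Lemma 4.1 thus gives the last assertion of the theorem.

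Apply the same argument to the first reset after time $N$ and let $N\to\infty$. This shows that the number of resets is almost surely finite. By (3.3), the last run is a Cauchy sequence and its limit has stable $C_\infty$. Theorem 4.1, applied to each of the countably many possible starting times, completes the proof. ∎

## 5 The regret of the off-line estimator

Let $Z=\sum Z_kz^k$ be a formal series with independent standard normal coefficients. For $L\in\mathcal P_r(\rho)$ let $\mathcal K_L=\{P/L:\deg P<r\}$. Define $M_0=0$ and

$$M_r(\rho)=\mathrm E\,\max\big\{\langle H,Z\rangle^2:\ H\in\mathcal K_L,\ \|H\|=1,\ L\in\mathcal P_r(\rho)\big\}.$$

For example,

$$M_1(\rho)=\mathrm E\max_{|\lambda|\le\rho}(1-\lambda^2)\Big(\sum_{k\ge0}Z_k\lambda^k\Big)^2 .$$

Put $\kappa(\rho)=p+q-2r+M_r(\rho)$.

**Theorem 5.1** *Assume Conditions 2.1 and 2.2, and let $\mathcal R_N=\sum_{n\le N}(\overline\varepsilon_n^2(\widehat\theta_{n-1})-e_n^2)$.*

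*(i) For a fixed radius $\rho$ we have $\mathcal R_N/\log N\to\sigma^2\kappa(\rho)$ almost surely. If $r\ge1$, then $\kappa(\rho)>p+q-r$, and $\kappa(\rho)\to\infty$ as $\rho\to1$.*

*(ii) There is an $\alpha_0>0$, depending only on $p$ and $q$, such that for $\rho_n=1-n^{-\alpha}$ with $0<\alpha<\alpha_0$, almost surely*

$$\mathcal R_N\sim\begin{cases}\sigma^2(p+q)\log N,&r=0,\\ 2\sigma^2\log N\,\log\log N,&r=1,\\ \sigma^2\alpha\lfloor r/2\rfloor(\log N)^2,&r\ge2.\end{cases}$$

*Discussion of the result.* The two estimators have the same regret constant when $r=0$, and the recursive one is strictly better whenever $r\ge1$. The strong approximation of one estimator by the other, on which [4, 5] rely, thus fails even for the predictions. Indeed, by the triangle inequality the accumulated squared difference of the two predictions is at least

$$\sigma^2\big(\sqrt{\kappa(\rho)}-\sqrt d-o(1)\big)^2\log N.$$

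**Proof:** We treat both cases together, taking any small $\alpha>0$ in case (i). Let $K=K_n=\lceil n^{2\alpha}\rceil$. We write $O^*(a_n)$ for $O(n^{A\alpha}a_n)$, where $A$ depends only on $p,q$. Only finitely many such bounds occur. So we may choose $\alpha$ so small that each bound $O^*(n^{-c})$ below is $O(n^{-c/2})$. Put

$$b=\min\Big(\frac1{100},\frac1{4(p+q)}\Big),\qquad\kappa_n=\kappa(\rho_n).$$

*Quadratic expansion.* For $\theta\in D(\rho_n)$ and large $n$ we have $|CB^*|\ge cn^{-q\alpha}$ on $|z|\le1+n^{-\alpha}/2$. Also $|u|=O(\|F_\theta\|)$. By Cauchy's estimates the coefficients of $F_\theta$ beyond the $K$-th have absolute sum $O(n^{-100}\|F_\theta\|)$. Let $Y_n$ be the polynomial with coefficients

$$Y_{n,k}=n^{-1/2}\sum_{t\le n}e_te_{t-k},\qquad1\le k\le K.$$

With $H=-\sqrt nF_\theta$, (2.1) and (7.2) give, almost surely and uniformly in $\theta$,

$$V_n(\theta^*)-V_n(\theta)=2\langle H,Y_n\rangle-\|H\|^2+O^*(n^{-1/2})(1+\|H\|^2). \tag{5.1}$$

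Since $\|Y_n\|=O^*(1)$, the element $\widehat H_n$ belonging to $\widehat\theta_n$ has norm $O^*(1)$.

*The approximating cone.* For $L\in\mathcal P_r(\rho_n)$ let $\mathcal H_L$ be the $d$-dimensional space of all $U/(LC^*B^*)$ with $U(0)=0$ and $\deg U\le d$. Let $\mathcal T_n$ be the union of these spaces. We claim that every element of norm $O^*(1)$ in either of the sets $\mathcal T_n$ and $\{-\sqrt nF_\theta:\theta\in D(\rho_n)\}$ is within $O^*(n^{-b})$ of the other set.

Recall that a perturbation of size $t$ of the coefficients moves the roots by $O(t^{1/(p+q)})$. If $|u|=O^*(n^{-1/2})$, then $C$ is within $O^*(n^{-1/2})$ of some $L_0C^*$. Multiplying the roots of $L_0$ by $1-n^{-b}$ gives an $L\in\mathcal P_r(\rho_n)$.

Conversely, let $L$ and $u$ be given. Multiply the roots of $L$ by $1-n^{-b}$, and then perturb $(LB^*,LC^*)$ by $O(|u|)$ to obtain the prescribed $u$. The result lies in $D(\rho_n)$. In both directions the denominator changes by $O(n^{-b})$, which proves the claim.

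For $\xi\in\mathbb R^K$ define

$$f_n(\xi)=\max_{H\in\mathcal T_n}\big(2\langle H,\xi\rangle-\|H\|^2\big)=\max_L\|P_L\xi\|^2,$$

where $P_L$ is the orthogonal projection on $\mathcal H_L$. Then $\sqrt{f_n}$ is a seminorm bounded by $|\xi|$. By (5.1) and the claim, $\widehat H_n$ is within $O^*(n^{-b})$ of some $H_n\in\mathcal T_n$ that attains $f_n(Y_n)$ up to $O^*(n^{-b})$. By Lemma 7.4(i) and the tail estimate above, a standard normal vector $Z\in\mathbb R^K$ satisfies $\mathrm Ef_n(Z)=\kappa_n+O(1/n)$.

*Removing the recent past.* The maximizer may jump, so its dependence on the latest observations needs an argument. Define $Y_n'$ like $Y_n$, but summing only over $t\le n-K$. It is independent of $E_n=(e_n,\dots,e_{n-K+1})$, and $Y_n-Y_n'=O^*(n^{-1/2})$. Let $H_n'$ be a measurable maximizer for $Y_n'$. Then $\|H_n'\|^2=f_n(Y_n')$.

For both $H=H_n$ and $H=H_n'$, and for all $\xi$,

$$f_n(\xi)\ge f_n(Y_n')+2\langle H,\xi-Y_n'\rangle-O^*(n^{-b}).$$

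Let $t=n^{-b/2}$ and $\Gamma_k(\xi)=f_n(\xi+tz^k)+f_n(\xi-tz^k)-2f_n(\xi)\ge0$. Taking $\xi=Y_n'\pm tz^k$ gives

$$2t\,|H_{n,k}-H'_{n,k}|\le\Gamma_k(Y_n')+O^*(n^{-b}),\qquad1\le k\le K.$$

A shift of the normal density shows that

$$\mathrm E\,\Gamma_k(Z)=2\,\mathrm E\,f_n(Z)\big(e^{-t^2/2}\cosh(tZ_k)-1\big)=O(Kt^2).$$

By Lemma 7.3, $\mathrm E\,\Gamma_k(Y_n')/t=O^*(n^{-b/2})$. Now let $w_{n+1}=\overline\varepsilon_{n+1}(\widehat\theta_n)-e_{n+1}$. Up to the negligible tail it equals $-n^{-1/2}\langle\widehat H_n,E_n\rangle$. Hence

$$\Big|w_{n+1}^2-\frac1n\langle H_n',E_n\rangle^2\Big|\le\frac{O^*(1)}n\Big(n^{-b/2}+\sum_{k\le K}\Gamma_k(Y'_n)/t\Big). \tag{5.2}$$

By the bound on the expectations, the right hand side is almost surely summable.

*A law of large numbers in logarithmic time.* The variable $\langle H_n',E_n\rangle^2-\sum_{k\le K}(H'_{n,k})^2$ is $\mathcal F_n$-measurable. It has conditional mean zero given $\mathcal F_{n-K}$, and its $L_2$-norm is $O^*(1)$. The partial sums of these variables with weights $1/n$ are therefore bounded in $L_2$.

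It remains to study $\sum f_n(Y_n')/n$. By Lemma 7.3 and the equivalence of moments of Gaussian seminorms,

$$\mathrm Ef_n(Y_n')=\kappa_n+O^*(n^{-b}),\qquad \mathrm Ef_n^2(Y_n')=O(\kappa_n^2).$$

For $m<n$ put $m'=\max(m+K_n,\lceil\sqrt n\rceil)$. Deleting the first $m'$ terms from $Y_n'$ makes it independent of $\mathcal F_m$. By Lemma 7.3 again, the value of $\sqrt{f_n}$ at the deleted part has $L_4$-norm $O((\kappa_nm'/n)^{1/2})$. Since $\sqrt{f_n}$ is a seminorm,

$$\mathrm{Cov}\big(f_m(Y_m'),f_n(Y_n')\big)=O\big(\kappa_m\kappa_n(m/n)^{1/4}\big).$$

Consequently $\Sigma_N=\sum_{n\le N}\langle H_n',E_n\rangle^2/n$ has variance $O(\kappa_N^2l_N)$ and mean $a_N+O(1)$, where $a_N=\sum_{n\le N}\kappa_n/n$.

By Lemma 7.4(ii), $a_N$ has the asymptotics claimed for $\mathcal R_N$, and $a_N\asymp\kappa_Nl_N$. Chebyshev's inequality gives $\Sigma_N/a_N\to1$ almost surely along $N=\lfloor\exp(j^2)\rfloor$. By monotonicity this holds along all $N$. By (5.2), $\sum_{n\le N}w_n^2\sim a_N$. Finally $\sum w_ne_n=o(\sum w_n^2)$, so $\mathcal R_N\sim a_N$. The remaining assertions of (i) are in Lemma 7.4(ii). ∎

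## 6 An application: order estimation

Let $\bar p\ge p^*$ and $\bar q\ge q^*$ be given. For $0\le p\le\bar p$ and $0\le q\le\bar q$, let $A_N(p,q)$ be the sum of the first $N$ squared errors of the adaptive predictor of orders $(p,q)$. Rissanen's estimator [14] is the pair minimizing $A_N(p,q)$.

**Theorem 6.1** *Assume Conditions 2.1 and 2.2. Let the predictors be computed either from the off-line estimator with a fixed radius, or by Algorithm RPE-R. Then almost surely $(p^*,q^*)$ is the unique minimizer of $A_N$ for all large $N$.*

**Proof:** Let first $p\ge p^*$ and $q\ge q^*$. By Theorems 4.2 and 5.1 the regret constant is at least $d=\max(p+q^*,q+p^*)$. It equals $p^*+q^*$ at $(p^*,q^*)$, and $d>p^*+q^*$ at every other such pair.

Now let $p<p^*$ or $q<q^*$. We show that the regret grows linearly. The polynomial $U$ cannot vanish, so by (7.2) and compactness $V_N(\widehat\theta_N)\ge(1+c)N$ for large $N$. For any $s<s'$,

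$$\sum_{s<n\le s'}\overline\varepsilon_n^2(\widehat\theta_s)\ge V_{s'}(\widehat\theta_{s'})-V_s(\widehat\theta_s). \tag{6.1}$$

Summing this with $s'=s+1$ settles the off-line case.

Suppose that Algorithm RPE-R resets infinitely often. By (3.3) the diameters of its runs tend to zero. Replacing $\varepsilon_n$ by $\overline\varepsilon_n(\widehat\theta_s)$, where $s$ is the latest reset before $n$, therefore changes $A_N$ by $o(N)$. Summing (6.1) over the runs gives linear regret.

If there are finitely many resets, the last run converges to a point $\theta_\infty$ with stable $C_\infty$. Then $A_N/N\to1+\|F_{\theta_\infty}\|^2>1$. ∎

*Conclusion.* The pathwise regret of both prediction error estimators is now known for all sufficient ARMA orders. Three questions are not settled here. We have not shown that Algorithm RPE converges from an arbitrary initial value without resetting. Theorem 5.1 does not cover minimization over the whole closed stability region. Finally, our noise is independent, while [5] allows mixing martingale differences.

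## 7 Appendix: Auxiliary results

Under Condition 2.2 the exponential supermartingale gives, for any predictable sequence $(a_k)$ and any $t,\varrho>0$,

$$P\Big(\exists n:\ \Big|\sum_{k\le n}a_ke_k\Big|\ge t,\ \sum_{k\le n}a_k^2\le\varrho\Big)\le2\exp(-ct^2/\varrho). \tag{7.1}$$

**Lemma 7.1** *Almost surely, for all large $n$, all intervals $I\subset[1,n]$ and all $k\ge0$,*

$$\max_{t\le n}|e_t|\le l_n,\qquad\Big|\sum_{t\in I}\big(e_te_{t-k}-1_{\{k=0\}}\big)\Big|\le|I|^{1/2}l_n^3. \tag{7.2}$$

**Proof:** The first bound follows from Condition 2.2. For the second use (7.1) if $k\ge1$, and Bernstein's inequality if $k=0$. There are $O(n^3)$ non-trivial cases, and each fails with probability smaller than any power of $n$. Apply the Borel–Cantelli lemma. ∎

**Lemma 7.2** *For a fixed radius, the $u$-coordinate of $\widehat\theta_n$ is almost surely $O(n^{-1/2}l_n^{1/50})$.*

**Proof:** On $D(\rho)$ the $k$-th coefficient of $F_\theta$ is $O(\lambda^k\|F_\theta\|)$, with some $\lambda<1$. Put $\Xi_n=\sum_{k\ge1}\lambda^k|\sum_{t\le n}e_te_{t-k}|$. By (7.2), for large $n$,

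$$V_n(\theta)-V_n(\theta^*)\ge\frac n2\|F_\theta\|^2-c\,\Xi_n\|F_\theta\|.$$

Hence the minimizer has $u=O(\Xi_n/n)$. By the inequalities of Doob and Burkholder, every moment of $2^{-j/2}\max_{n\le2^j}\Xi_n$ is bounded in $j$. The Borel–Cantelli lemma gives $\Xi_n=O(n^{1/2}l_n^{1/50})$. ∎

**Lemma 7.3** *Let $K\le m^{1/4}$ and $Y=m^{-1/2}\sum_{t\le m}(e_te_{t-k})_{1\le k\le K}$. There is a coupling of $Y$ with a standard normal vector $Z$ such that $\mathrm E^{1/4}|Y-Z|^4=O(K^Am^{-1/100})$, where $A$ is an absolute constant.*

**Proof:** We suppress powers of $K$. The summands are martingale differences, with covariance $I$ for $t>K$. Split $[1,m]$ alternately into gaps of length $K$ and pieces of length $\lfloor\sqrt m\rfloor$. The gaps and the incomplete last piece contribute $O(m^{-1/4})$ in $L_2$. The contributions of the complete pieces are independent, with third moments $O(m^{-3/4})$.

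Smooth a 1-Lipschitz test function by a normal kernel of width $t$. Lindeberg's replacement argument then gives the error $O(t+t^{-2}m^{-1/4})$. With $t=m^{-1/12}$, the Kantorovich–Rubinstein theorem yields a coupling with $\mathrm E|Y-Z|=O(m^{-1/12})$. The claim follows from Burkholder's inequality and

$$\mathrm E|Y-Z|^4\le\big(\mathrm E|Y-Z|\cdot\mathrm E|Y-Z|^7\big)^{1/2}.\qquad∎$$

**Lemma 7.4** *(i) $\mathrm E\max_{L\in\mathcal P_r(\rho)}\|P_LZ\|^2=d-r+M_r(\rho)=\kappa(\rho)$.*

*(ii) For $r\ge1$ and $\rho>0$ we have $M_r(\rho)>r$. As $\omega=1-\rho\to0$,*

$$M_1(\rho)\sim2\log\log(1/\omega),\qquad M_r(\rho)\sim2\lfloor r/2\rfloor\log(1/\omega)\quad(r\ge2).$$

**Proof:** Let $\varphi_\lambda=(1-|\lambda|^2)^{1/2}/(1-\lambda z)$. The complex space $\{P/\prod_{i\le k}(1-\lambda_iz):\deg P<k\}$ has the orthonormal Takenaka–Malmquist basis

$$\varphi_{\lambda_j}\prod_{i<j}\frac{z-\bar\lambda_i}{1-\lambda_iz},\qquad1\le j\le k. \tag{7.3}$$

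Complete the roots of $LC^*B^*$ by zeros to a list of length $d$, with the $r$ roots of $L$ last. Then (7.3) shows that $\mathcal H_L=\mathcal H_0\oplus\mathcal B\mathcal K_L$. Here $\mathcal H_0$ has dimension $d-r$, $\mathcal B$ is a real all-pass filter, and neither depends on $L$. Multiplication by $\mathcal B$ is an isometry, so (i) follows.

The squared norm of the projection of $Z$ on each $\mathcal K_L$ has mean $r$. Different $L$ give different quadratic forms in $Z$. Hence $M_r(\rho)>r$.

Let $\mathcal M$ be the maximum of $\langle H,Z\rangle$ over the unit vectors of all $\mathcal K_L$. By Gaussian concentration $M_r=(\mathrm E\mathcal M)^2+O(1)$. For this and the Gaussian inequalities below see [11].

*Upper bound.* Any root may be listed last in (7.3), and changing it changes only one basis vector. Moreover,

$$1-|\langle\varphi_\lambda,\varphi_\mu\rangle|^2=\Big|\frac{\lambda-\mu}{1-\lambda\bar\mu}\Big|^2 .$$

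So the projection on $\mathcal K_L$ is 1-Lipschitz in each root with respect to the pseudo-hyperbolic distance. In this distance the disc $|\lambda|\le\rho$ is covered by $O(\omega^{-1}t^{-2})$ balls of radius $t$, and its real diameter by $O(t^{-1}\log(1/\omega))$ balls.

A real $L$ has at most $k=\lfloor r/2\rfloor$ conjugate pairs of roots. Our set of unit vectors therefore has covering numbers at most $N_0(c/t)^{2r}$, where $N_0=\omega^{-k}\log^r(1/\omega)$. A union bound on a $t$-net, with Dudley's inequality for the remainder, gives

$$\mathrm E\mathcal M\le(1+c't)\sqrt{2\log N_0}+O(1)$$

for each fixed small $t$. Letting $t\to0$ gives the upper bounds.

*Lower bound.* Fix a small $t>0$. By the Sudakov–Fernique inequality, $N$ unit vectors with pairwise inner products at most $t$ give an expected maximum of at least $(1-o(1))\sqrt{2(1-t)\log N}$.

For real roots, $\langle\varphi_{\tanh a},\varphi_{\tanh a'}\rangle=1/\cosh(a-a')$. So there is such a family with $N\asymp\log(1/\omega)$, which settles $r=1$.

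For $r\ge2$ take $k$ disjoint closed arcs of the open upper half of the circle $|\lambda|=\rho$. Put points on them with spacing $c\,\omega/t$, where $c$ is large. The normalized real vectors $\varphi_\lambda+\varphi_{\bar\lambda}$ then have pairwise inner products at most $t$, and there are $N\asymp1/\omega$ of them on each arc.

On each arc choose the vector maximizing $\langle\cdot,Z\rangle$. The sum of the $k$ chosen vectors belongs to some $\mathcal K_L$ and has squared norm at most $k(1+kt)$. Hence

$$(\mathrm E\mathcal M)^2\ge(1-o(1))\,\frac{1-t}{1+kt}\,2k\log(1/\omega).$$

Letting $t\to0$ completes the proof. ∎
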